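# The Price of Noncommutativity: Tight Nonconvex Rates for Adaptive Optimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under adaptive smoothness, the known nonconvex guarantee for matrix-preconditioned optimizers exceeds that of normalized steepest descent by a factor $\log d$. We show that this loss belongs to the algorithm. With the best learning rate and damping, cumulative one-sided Shampoo on square matrices has worst-case rate $\Theta(\log d\sqrt{\Delta\Lambda/T})$, and diagonal AdaGrad has rate $\Theta(\sqrt{\log d}\sqrt{\Delta\Lambda/T})$. Both results follow from one pair of upper and lower bounds, valid for every well-structured preconditioner set, learning rate, positive damping, decay factor and horizon. The bounds also show that, with an exponential moving average and very small damping, the cost of a matrix preconditioner becomes linear in its block size. The hard instances use a preconditioner that rotates about a fixed axis while the iterates move uphill along that axis.

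## 1 Introduction

Matrix preconditioning has become a serious alternative to the coordinatewise scaling of AdaGrad and Adam. One-sided Shampoo, also called ASGO [2, 3], shares a common template with these diagonal methods, in which only the set $\mathcal H$ of allowed preconditioners changes [2, 4].

Xie, Wang, Wu and Li [1] analyzed this template on nonconvex losses. For initial gap $\Delta$ and adaptive smoothness $\Lambda$, their Theorem 3.2 bounds the average gradient norm by $\tilde O(\log d\sqrt{\Delta\Lambda/T})$. Normalized steepest descent (NSD), which includes SignGD and Muon, achieves $O(\sqrt{\Delta\Lambda/T})$ on the same losses [1, Section 4.3]. The extra factor enters their proof through an inequality for noncommuting matrices, and they give no lower bound for it.

> **Q1.** *Does noncommutativity slow down the optimizer, or only its analysis?*

We show that it slows down the optimizer. No choice of learning rate and damping removes the factor $\log d$ from cumulative one-sided Shampoo.

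Dimension alone does not explain this loss, since optimally tuned full-matrix AdaGrad avoids it. The loss also changes when old gradients are discounted. This leads to a finer question.

> **Q2.** *How does the worst-case rate depend on the preconditioner set and the hyperparameters?*

We answer it for the whole template in the deterministic setting. Our contributions are as follows.

- In Section 3, we give matching upper and lower bounds for every well-structured preconditioner set (Theorem 3.1). The upper bound sharpens [1, Theorem 3.1] and has no hidden logarithms.
- In Section 4.1, we determine the optimally tuned rate up to absolute constants (Corollary 4.1).
- In Section 4.2, we determine the gradient norm at which optimizers with an exponential moving average (EMA) can stall (Corollary 4.2). For full matrices it can be of order $d$ times the level for RMSProp.
- The lower bound rests on an explicit rank-one update that rotates and rescales a matrix (Lemma 3.3).

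### 1.1 Notations

We write $|x|$ for the Euclidean norm, $\|x\|_H^2=x^\top Hx$, and $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$. Inverses of singular matrices are taken on their range. The letters $c,C$ denote positive absolute constants, and $O(\cdot)$ and $\asymp$ hide only such constants.

For a set $\mathcal H$ of positive semidefinite (PSD) matrices, let $\|x\|_{\mathcal H}=\sup\{\|x\|_H:H\in\mathcal H,\ \operatorname{Tr}H\le1\}$. Its dual norm is $\|\cdot\|_{\mathcal H,*}$.

## 2 From RMSProp/Shampoo to Block Structure

Section 2.1 explains the mechanism informally. Section 2.2 introduces the parameters that control it.

### 2.1 Matrix preconditioners can align many steps

Let $u_t$ be the preconditioned gradient and let $H$ bound the Hessian. The descent lemma allows curvature to raise the loss by $\frac{\eta^2}{2}\sum_t\|u_t\|_H^2$.

For a diagonal method, the squared steps of one coordinate sum to at most the logarithmic growth of its accumulator, plus $(1-\beta)T$. A diagonal $H$ of unit trace averages these budgets.

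A matrix preconditioner with $k$ widely separated eigenvalues behaves for a while like a diagonal method in its own eigenbasis. Its $k$ coordinates can move together along one unit direction $w$. The matrix $H=ww^\top$ has unit trace and now adds up the $k$ budgets. The difficulty is that the eigenbasis drifts, so a lower bound must preserve this alignment over the whole run.

### 2.2 Blocks of a well-structured preconditioner set

**Definition 2.1** ([1, 2]). A set $\mathcal H$ is *well-structured* if it consists of the PSD elements of a subalgebra of $\mathbb R^{d\times d}$ containing $I$. A differentiable loss $f$ has *adaptive smoothness* at most $\Lambda$ if some $H\in\mathcal H$ with $\operatorname{Tr}H\le\Lambda$ satisfies
$$|\langle\nabla f(x)-\nabla f(y),z\rangle|\le\|x-y\|_H\|z\|_H\qquad\text{for all }x,y,z.$$
In that case we call $f$ *$H$-smooth*.

The algebra generated by $\mathcal H$ is closed under transposition and has PSD cone $\mathcal H$. The structure theorem for real matrix $*$-algebras (see [5]) gives an isometric identification
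$$\mathbb R^d=\bigoplus_j\mathbb F_j^{\,m_j\times p_j},$$
where each $\mathbb F_j$ is the reals, the complex numbers or the quaternions. Under it, $\mathcal H$ consists of the maps that multiply each block on the left by an arbitrary PSD matrix. Set
$$n_j=p_j\dim_{\mathbb R}\mathbb F_j,\qquad d_{\mathcal H}=\sum_jn_j\min\{m_j,p_j\}\le d.$$

Let $\Pi$ be the orthogonal projection onto the span of $\mathcal H$. If $g$ has blocks $G_j$, then $\Pi(gg^\top)$ multiplies block $j$ by $G_jG_j^*/n_j$. Moreover,
$$\|g\|_{\mathcal H}=\max_j\frac{\|G_j\|_{\rm op}}{\sqrt{n_j}},\qquad \|g\|_{\mathcal H,*}=\sum_j\sqrt{n_j}\,\|G_j\|_{\rm nuc},\qquad |g|^2\le d_{\mathcal H}\|g\|_{\mathcal H}^2.\tag{1}$$

## 3 Tight Analysis in the Nonconvex Setting

### 3.1 Adaptive optimizers and their worst-case rate

Fix $\eta>0$, $\epsilon>0$ and $\beta\in(0,1]$. We study the weighted variant of [1, Algorithm 1] with exact gradients:
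$$g_t=\nabla f(x_t),\qquad X_t=\epsilon I+\sum_{s=0}^t\beta^{t-s}\Pi(g_sg_s^\top),\qquad x_{t+1}=x_t-\eta X_t^{-1/2}g_t.\tag{2}$$
The cumulative variant is the case $\beta=1$. The EMA variant with parameters $\eta_E,\epsilon_E$ is the case $\eta=\eta_E/\sqrt{1-\beta}$ and $\epsilon=\epsilon_E/(1-\beta)$.

For an integer $T\ge1$, define
$$\mathrm{Rate}=\sup_f\ \frac1T\sum_{t=0}^{T-1}\|\nabla f(x_t)\|_{\mathcal H,*}.$$
The supremum is over losses with adaptive smoothness at most $\Lambda$ and $f(x_0)-\inf f\le\Delta$.

### 3.2 Matching upper and lower bounds

The rate depends on the memory $N$ of the accumulator and on a ratio $\rho_j$ of step size to damping in each block:
$$N=\min\Big\{T,\frac1{1-\beta}\Big\},\qquad \rho_j=\frac{\eta\Lambda}{n_j\sqrt\epsilon},\qquad K_j=\lceil\log\rho_j\rceil.$$
For $m,K\ge1$, let
$$s_{m,K}(t)=\min\Big\{t,\ \min\{m,K\}\Big(K+\frac tN\Big)\Big\}.$$
With the convention that an empty maximum is zero, define for $\varrho\ge1$
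$$\xi_\varrho=\frac\Delta\eta+\eta\Lambda\max_{j:\,\rho_j>\varrho}s_{m_j,K_j}(T),\qquad B(\xi)=\frac{\sqrt N}{T}\,\xi+\sqrt{\frac{d_{\mathcal H}\sqrt\epsilon\;\xi}{T}}.$$

**Theorem 3.1.** *There are absolute constants $c,C>0$ and $\rho_\star\ge3$ such that, for every well-structured $\mathcal H$ and all $\eta,\epsilon,\beta,T,\Delta,\Lambda$,*
$$c\,\min\big\{\sqrt{\Delta\Lambda},\ B(\xi_{\rho_\star})\big\}\ \le\ \mathrm{Rate}\ \le\ C\,B(\xi_1).$$
*If $d_{\mathcal H}\ge2\max_jn_j$, the lower bound also holds with the average gradient norm replaced by the smallest one.*

The proof is in Appendices A and B. The last assertion covers diagonal methods with $d\ge2$, and one-sided Shampoo with at least two rows and two columns.

**Remark 3.2.** The cap $\sqrt{\Delta\Lambda}$ only affects uninformative guarantees, since $\|\nabla f(x_0)\|_{\mathcal H,*}\le\sqrt{2\Delta\Lambda}$. Below the cap, the bounds agree up to constants unless some $\rho_j$ lies in $(1,\rho_\star]$. This window contains the stability threshold $\rho_j=2$ of gradient descent with step $\eta/\sqrt\epsilon$. Even there, the capped upper bound is matched once $\Lambda$ is multiplied by $\rho_\star$.

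Commuting preconditioners have $m_j=1$. The price of noncommutativity is therefore the factor $\min\{m_j,K_j\}$, which takes the place of the factor $\tilde O(\log d)$ in [1, Theorem 3.1].

### 3.3 Technical contribution: a rotating preconditioner

The following lemma controls the drift described in Section 2.1. One gradient rotates the accumulator about an axis, and the preconditioned step makes an acute angle with that axis. The update can therefore be repeated indefinitely.

**Lemma 3.3.** *Let $q$ be sufficiently large, let $k$ be odd, and let $0<\alpha\le1/(qk)$. Put $\lambda_i=q^{2i}$ and $D=\operatorname{diag}(\lambda_1,\dots,\lambda_k)$. Let $v^\circ$ be the unit vector proportional to $(1,0,1,0,\dots,1)$. There are a vector $b$, an orthogonal matrix $R$ and a unit vector $v$ such that*
$$D=(1-\alpha)RDR^\top+bb^\top,\qquad Rv=v,$$
$$b_i=\sqrt{\alpha\lambda_i}\,\big(1+O(1/q)\big),\qquad |v-v^\circ|=O(1/q).$$

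The step $D^{-1/2}b$ advances by order $\sqrt{k\alpha}$ along $v$. A scalar accumulator with the same relative increment advances by only $\sqrt\alpha$. The spectrum has logarithmic width of order $k$, so $k$ can be of order $\min\{m_j,K_j\}$. Because the update has rank one, it fits into a block of any shape. The proof is in Appendix C.

## 4 Cost of Adaptive Geometry

We draw two consequences of Theorem 3.1. Both are proved in Appendix D.

### 4.1 Tuning does not remove the dimension

**Corollary 4.1.** *Let $L_j=1+\log(d_{\mathcal H}/n_j)$. For every well-structured $\mathcal H$ and all $\beta,T,\Delta,\Lambda$,*
$$\inf_{\eta,\epsilon>0}\mathrm{Rate}\asymp\sqrt{\frac{\Gamma\Delta\Lambda}{T}},\qquad \Gamma=\max_j\min\Big\{N,\ \min\{m_j,L_j\}\Big(1+\frac{NL_j}{T}\Big)\Big\}.$$

Thus $\Gamma$ is the overhead in iterations relative to the guarantee for NSD. The table gives its order for large $T$ and $d,r\ge2$.

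| Preconditioner | $(m_j,n_j)$ | $d_{\mathcal H}$ | $\beta=1$ | fixed $\beta<1$ |
|---|---|---|---|---|
| Scalar | $(1,d)$ | $d$ | $1$ | $1$ |
| Full matrix | $(d,1)$ | $1$ | $1$ | $1$ |
| Diagonal | $(1,1)$ | $d$ | $\log d$ | $1$ |
| $r$ full blocks of size $m$ | $(m,1)$ | $r$ | $\min\{m,\log r\}\log r$ | $\min\{m,\log r,\frac1{1-\beta}\}$ |
| Square one-sided Shampoo | $(\sqrt d,\sqrt d)$ | $d$ | $\log^2d$ | $\min\{\log d,\frac1{1-\beta}\}$ |

The last row answers Q1. For $T\ge\log^2d$, the factor $\log d$ in [1, Theorem 3.2] is necessary, and all the logarithms hidden in that theorem can be removed.

Diagonal AdaGrad also pays a factor $\sqrt{\log d}$ in its rate. This is consistent with the diagonal bound of [1], which hides $\log(1/\epsilon)$: a good damping must shrink with $d$.

### 4.2 Small damping exposes the block size

**Corollary 4.2.** *Consider the EMA variant with $\sqrt{\epsilon_E}<\eta_E\Lambda/(\rho_\star d_{\mathcal H})$, and put*
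$$\kappa=\max_j\min\Big\{m_j,\ \frac1{1-\beta},\ \log\frac{\eta_E\Lambda}{n_j\sqrt{\epsilon_E}}\Big\}.$$
*If $\Delta\ge\kappa^2\eta_E^2\Lambda$, then $\mathrm{Rate}\asymp\kappa\,\eta_E\Lambda$ for all sufficiently large $T$.*

For RMSProp this level is $\eta_E\Lambda$, however small the damping is. For a matrix preconditioner it rises as the damping decreases. For full matrices it reaches $d\,\eta_E\Lambda$ when $1-\beta\le1/d$ and the damping is exponentially small in $d$. The upper bound shows that memory and damping of these orders are necessary for a linear loss.

## 5 Related Work

**Adaptive optimizers.** The template (2) originates in [4], and well-structured sets were introduced in [2]. The closest work is [1]. Our upper bound follows its descent argument and uses the integral representation of $x^{-1/2}$ from the proof of its Lemma 3.4. We telescope over time before integrating, and absorb the tail of the integral into the descent term.

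Further nonconvex upper bounds for matrix methods appear in [6, 7]. Kovalev [8] obtains dimension-free guarantees for Leon [9], a different algorithm, in convex and nonsmooth settings.

**Lower bounds.** Jiang, Maladkar and Mokhtari [10] give upper and lower bounds for diagonal AdaGrad that match up to logarithms under certain conditions. Tao, Yu and Zhang [11] prove stochastic lower bounds for SignSGD and Muon. To our knowledge, no earlier lower bound distinguishes commuting from noncommuting preconditioners under adaptive smoothness.

**Proof techniques.** Prescribing a trajectory and then interpolating a loss is a standard method; see Drori and Shamir [12]. We use the convex-envelope extension of Azagra, Le Gruyer and Mudarra [13]. The formula for a rank-one update with prescribed eigenvalues goes back to Löwner; see [14]. What we add to it is the estimate of the rotation axis and its use in optimization.

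## 6 Conclusion

We determined the deterministic worst-case rate of adaptive optimizers with well-structured preconditioners, in the sense of Remark 3.2. Noncommutativity costs the smaller of the block size and the logarithmic range of the preconditioner. The lower bounds concern (2), and their constants are not optimized. Gradient noise and first-moment momentum are not covered.

## A Proof for the upper bound

**Proof of the upper bound in Theorem 3.1.** Let $f$ be $H$-smooth with $\operatorname{Tr}H\le\Lambda$. Write $V_t=X_t^{1/2}$, $u_t=V_t^{-1}g_t$ and $Q=\sum_{t<T}\langle g_t,u_t\rangle$. The descent lemma gives
$$Q\le\frac\Delta\eta+\frac\eta2\sum_t\|u_t\|_H^2.$$
Summing Lemma A.1 below over the blocks yields $Q\le C\xi_1$.

Since $V_t-\sqrt\epsilon I\in\mathcal H$, it follows from (1) that every $x$ with $\|x\|_{\mathcal H}\le1$ satisfies
$$\|x\|_{V_t}^2\le d_{\mathcal H}\sqrt\epsilon+\operatorname{Tr}(V_t-\sqrt\epsilon I).$$
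Hence $\|g_t\|_{\mathcal H,*}^2$ is at most $\langle g_t,u_t\rangle$ times this right-hand side.

Operator monotonicity of the square root gives $V_t\succeq\beta^{(t-s)/2}V_s$ for $s\le t$. Therefore
$$\operatorname{Tr}(V_t-\sqrt\epsilon I)\le\langle V_t^{-1},X_t-\epsilon I\rangle=\sum_{s\le t}\beta^{t-s}g_s^\top V_t^{-1}g_s\le\sum_{s\le t}\beta^{(t-s)/2}\langle g_s,u_s\rangle.$$
As $\sum_{i<T}\beta^{i/2}\le2N$, Cauchy–Schwarz gives
$$\Big(\sum_t\|g_t\|_{\mathcal H,*}\Big)^2\le Q\,\big(Td_{\mathcal H}\sqrt\epsilon+2NQ\big).$$
Substituting $Q\le C\xi_1$ proves the bound. ∎

**Lemma A.1.** *Restrict all vectors and matrices to one block, with parameters $m,n,\rho,K$. Then*
$$\frac\eta2\sum_t\|u_t\|_H^2\le\frac12\sum_t\langle g_t,u_t\rangle+C\eta\operatorname{Tr}(H)\,s_{m,K}(T),$$
*where the last term is absent if $\rho\le1$.*

**Proof.** Assume $H\ne0$. Each eigenvalue of $H$ has multiplicity at least $n$, so $\|H\|_{\rm op}\le\operatorname{Tr}(H)/n$ and $\eta\|H\|_{\rm op}\le\rho\sqrt\epsilon$. Since $\sqrt\epsilon\,|u_t|^2\le\langle g_t,u_t\rangle$, the case $\rho\le1$ follows.

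Suppose $\rho>1$. Put $Z=4\rho^2\epsilon$ and $L=\log(Z/\epsilon)\le4K$. Split
$$x^{-1/2}=\frac1\pi\int_0^Z\frac{dz}{\sqrt z\,(x+z)}+\frac1\pi\int_Z^\infty\frac{dz}{\sqrt z\,(x+z)}=:\phi(x)+\chi(x).$$
Since $\chi(x)\le\min\{x^{-1/2},2/(\pi\sqrt Z)\}$, we have $\eta\|\chi(X_t)g_t\|_H^2\le\langle g_t,u_t\rangle/\pi$. It remains to prove
$$\Sigma:=\sum_t\|\phi(X_t)g_t\|_H^2\le C\operatorname{Tr}(H)\,s_{m,K}(T).$$

For any positive function $\varphi$, the matrix $\varphi(X_t)H\varphi(X_t)$ lies in $\mathcal H$. Thus
$$\|\varphi(X_t)g_t\|_H^2=\langle H,\varphi(X_t)\Pi(g_tg_t^\top)\varphi(X_t)\rangle.$$
From $\Pi(g_tg_t^\top)\preceq X_t$ and $x\phi(x)^2\le1$, we get the first bound $\Sigma\le T\operatorname{Tr}H$.

Let $X_{-1}=\epsilon I$ and $J_t=(X_t+zI)^{-1}$. We have
$$\Pi(g_tg_t^\top)\preceq\beta(X_t-X_{t-1})+(1-\beta)X_t,\qquad J_t(X_t-X_{t-1})J_t\preceq J_{t-1}-J_t.$$
The second inequality holds because the difference of its two sides is $(J_{t-1}-J_t)J_{t-1}^{-1}(J_{t-1}-J_t)\succeq0$. Telescoping gives
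$$F_H(z):=\sum_t\|J_tg_t\|_H^2\le\operatorname{Tr}(H)\Big(\frac1{\epsilon+z}+\frac TN\psi(z)\Big),\tag{3}$$
where $\psi(z)=\sum_t\langle H,X_tJ_t^2\rangle/(T\operatorname{Tr}H)$. This is a convex combination of functions $\lambda/(\lambda+z)^2$ with $\lambda\ge\epsilon$. Hence $\psi\le1/\epsilon$ and $\int_0^\infty\psi=1$.

Apply Minkowski's inequality, split the integral at $\epsilon$, and use Cauchy–Schwarz for the term in $\psi$ on $[\epsilon,Z]$:
$$\sqrt\Sigma\le\frac1\pi\int_0^Z\sqrt{\frac{F_H(z)}z}\,dz\le\frac{\sqrt{\operatorname{Tr}H}}\pi\Big(2+L+\sqrt{T/N}\,(2+\sqrt L)\Big).$$
This gives the second bound $\Sigma\le C\operatorname{Tr}(H)K(K+T/N)$.

Finally, $\phi(x)^2\le\min\{1/x,Z/x^2\}\le2\int_0^Z(x+z)^{-2}dz$. Applying (3) to the identity of the block, whose trace is $mn$, gives
$$\Sigma\le\frac{2\operatorname{Tr}H}{n}\int_0^ZF_I(z)\,dz\le C\operatorname{Tr}(H)\,m\,(K+T/N).$$
The minimum of the three bounds is the claim. ∎

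## B Proof for the lower bound

We prescribe the gradients and then find a loss that produces them. One part of each gradient, the *climber*, is small but causes long steps, along which the loss can rise. The other part, the *slope*, keeps the gradient norm large and spends the height gained.

### B.1 Realizing a trajectory

**Lemma B.1.** *Let $H\succeq0$. Consider finite sequences $x_t,g_t$ in the range of $H$ and numbers $\ell_t\ge0$ such that, for all $s<t$ and all $i,j$,*
$$\|x_t-x_s\|_H\ge\sum_{i=s}^{t-1}\ell_i,\qquad \|g_{i+1}-g_i\|_{H^{-1}}\le\frac{\ell_i}2,\qquad |\langle g_{i+1}-g_i,x_{j+1}-x_j\rangle|\le\frac{\ell_i\ell_j}8.$$
*Put $f_t=\sum_{i<t}\big(\langle g_i,x_{i+1}-x_i\rangle+\ell_i^2/8\big)$. There is an $H$-smooth $f$ with $f(x_t)=f_t$, $\nabla f(x_t)=g_t$ and*
$$\inf f\ge\min_t\big(f_t-\tfrac12\|g_t\|_{H^{-1}}^2\big).$$

**Proof.** We take $f$ constant along $\ker H$ and change coordinates so that $H=I$. Define
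$$Q_t^\pm(x)=f_t+\langle g_t,x-x_t\rangle\pm\tfrac12|x-x_t|^2.$$
Completing the square gives
$$\min(Q_t^+-Q_s^-)=\Big[f_t-f_s-\tfrac12\langle g_s+g_t,x_t-x_s\rangle\Big]+\tfrac14|x_t-x_s|^2-\tfrac14|g_t-g_s|^2.$$
Let $\ell$ be the sum of the $\ell_i$ between $s$ and $t$. For each $j$ in this range, $g_j-\frac12(g_s+g_t)$ is half a signed sum of the increments $g_{i+1}-g_i$ in the range. The bracket therefore has absolute value at most $\ell^2/16+\ell^2/8$. The last two terms total at least $3\ell^2/16$. Hence $Q_s^-\le Q_t^+$ for all $s,t$.

Let $F$ be the convex envelope of $\min_tQ_t^++\frac12|\cdot|^2$. Its conjugate is a maximum of $\frac12$-strongly convex functions, so $\nabla F$ is $2$-Lipschitz. Since $F$ is convex, $f=F-\frac12|\cdot|^2$ has a $1$-Lipschitz gradient.

Each $Q_s^-+\frac12|\cdot|^2$ is an affine minorant, so $Q_s^-\le f\le Q_s^+$. This fixes the value and gradient at $x_s$. The convex minorant $\min_t\min Q_t^++\frac12|\cdot|^2$ gives the bound on $\inf f$. ∎

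### B.2 The climber

We work in $\mathbb Re_0\oplus\mathbb R^k$, with time starting at $-t_0$. Given vectors $y_t$ and a vector $w\in\mathbb R^k$, write
$$Y_t=\sum_{s\le t}\beta^{t-s}y_sy_s^\top,\quad \hat u_t=(Y_t+\epsilon I)^{-1/2}y_t,\quad a_t=\langle e_0+w,\hat u_t\rangle,\quad h=e_0e_0^\top+ww^\top+\frac{I_k}k.$$
If $k=0$, then $h=e_0e_0^\top$. We set $a_{-t_0-1}=\infty$.

**Lemma B.2.** *There is an absolute constant $C_1\ge1$ with the following property. For all integers $m,K\ge1$ and $t_0\ge0$, one can choose $k$, $w$ and $(y_t)_{-t_0\le t\le T}$, with $|w|\le1$ and either $k=0$ or $k+1\le m/2$, such that:*

*(a) Each $y_t$ lies in $\mathbb Re_0$ or in $\mathbb R^k$. For $t\le0$, we have $y_t=2^t\sqrt\epsilon\,e_0$ and $a_t\ge2^{t-1}$.*

*(b) For all $t$,*
$$\|\hat u_t\|_h\le C_1a_t,\qquad \|Y_t\|_{\rm op}+\epsilon\le e^{C_1K}\epsilon,\qquad \|y_t\|_{h^{-1}}\le e^{C_1K}\sqrt\epsilon\,\min\{a_{t-1},a_t\}.$$

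*(c) For $t\ge0$, we have $a_t\ge1/(C_1\sqrt N)$ and $\sum_{i=0}^{t-1}a_i^2\ge s_{m,K}(t)/C_1$.*

**Proof.** Fix a large absolute constant $q$ in Lemma 3.3. Let $\kappa=\min\{m,K,N\}$, and note that $s_{m,K}(t)=\min\{t,\kappa(K+t/N)\}$. All phases below are truncated at time $T$.

For $-t_0\le t\le K$, take $y_t=2^t\sqrt\epsilon\,e_0$. Then $\|Y_t\|_{\rm op}\le\frac43|y_t|^2$, so
$$\tfrac12\min\{1,2^t\}\le a_t\le\min\{1,2^t\}.$$
This gives (a) and (b) during this phase.

*Case $\kappa<4q$.* Take $k=0$ and $y_t=2^K\sqrt{\epsilon/N}\,e_0$ for $t>K$. Then $Y_t+\epsilon\le4^{K+1}\epsilon$, so $a_t\ge1/(2\sqrt N)$ and (b) holds. The sum in (c) is at least $c\min\{t,K+t/N\}$, which suffices because $\kappa$ is bounded.

*Case $\kappa\ge4q$.* Let $k$ be the largest odd integer at most $\kappa/q$. Then $k\ge\kappa/(2q)$ and $k+1\le m/2$. Set
$$w=\frac23v^\circ+\frac1{3\sqrt k}\mathbf 1.$$
First load the spectrum by taking $y_{K+i}=\sqrt{\epsilon\lambda_i\beta^{i-k}}\,e_i$ for $i=1,\dots,k$. Here $\beta^{-k}\le2$, because $1-\beta\le1/N\le1/(qk)$. These steps satisfy $|\hat u_t|\le1$ and $a_t\ge1/(6\sqrt k)$. Afterwards the accumulator on $\mathbb R^k$ is $\epsilon D$.

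From now on we keep that accumulator in the form $\mu_tU_tDU_t^\top$, starting from $\mu=\epsilon$ and $U=I$. Use $\alpha=1/(qk)$ for $kK$ steps, and $\alpha=1/N$ thereafter. With $b,R$ from Lemma 3.3, put
$$\mu_t=\frac{\beta\mu_{t-1}}{1-\alpha},\qquad U_t=U_{t-1}R^\top,\qquad y_t=\sqrt{\mu_t}\,U_tb.$$
The identity in that lemma shows that the form is preserved.

We have $\mu_t\ge\epsilon$, since $\alpha\ge1-\beta$. The first $kK$ steps multiply $\mu_t$ by at most $e^K$. After that, either $1-\alpha=\beta$ or $\alpha=1/T$, so it grows by at most a further factor $4$. As $k\le K$, this proves $\|Y_t\|_{\rm op}\le e^{CK}\epsilon$.

In these steps, every entry of $U_t^\top\hat u_t$ equals $\sqrt\alpha\,(1+O(1/q))$. Any power of either rotation moves $v^\circ$ by at most $2|v-v^\circ|=O(1/q)$. Since $U_t^\top$ is a product of two such powers, $|U_t^\top v^\circ-v^\circ|=O(1/q)$. Using $\langle v^\circ,\mathbf 1\rangle\ge\sqrt{k/2}$, we obtain
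$$|\hat u_t|\le2\sqrt{k\alpha},\qquad a_t\ge\Big(\frac{\sqrt2}3-\frac13-O(1/q)\Big)\sqrt{k\alpha}\ge\frac{\sqrt{k\alpha}}8.$$

Thus $|\hat u_t|\le C\sqrt k\,\min\{a_{t-1},a_t\}$ in every phase, including the transitions. Part (b) follows from this and from
$$\|y_t\|_{h^{-1}}\le\sqrt k\,|y_t|\le\sqrt k\,(\|Y_t\|_{\rm op}+\epsilon)^{1/2}|\hat u_t|.$$

For (c), the pointwise bound follows from $k\le N$. Let $t_*=K+1+k+kK$. For $t\le t_*$, at least half of $a_0,\dots,a_{t-1}$ exceed an absolute constant, because $k\le K$. Every later step has $a_i^2\ge k/(64N)$. The sum is therefore at least $c\min\{t,k(K+t/N)\}$. ∎

### B.3 Proof of the lower bound in Theorem 3.1

Let $s$ be either the zero function or $s_{m_j,K_j}$ for a block with $\rho_j>\rho_\star$. We drop the index $j$ and put $\xi=\Delta/\eta+\eta\Lambda s(T)$. It suffices to prove the lower bound with $B(\xi)$. We choose $\rho_\star$ large and then a constant $c_0$ small.

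**Placing the climber.** If $s=0$, omit the climber and take $t_0=0$ and $\ell_t=0$. Otherwise, let $t_0\ge0$ be the least integer with $n2^{-t_0}\sqrt\epsilon\le\sqrt{\Delta\Lambda}/4$. Number the $T$ iterates from $-t_0$, and start at the origin.

Apply Lemma B.2 with $K'=\lfloor\log\rho/(2C_1)\rfloor\ge1$. Then $e^{C_1K'}\le\sqrt\rho$ and $s_{m,K'}\ge cs$. By the minimality of $t_0$,
$$n|y_t|>\sqrt{\Delta\Lambda}/8\qquad\text{for }t<0.\tag{4}$$

Let $g_t'$ have $\sqrt n\,y_t$ in the first $k+1$ rows of the first column of the block, and zeros elsewhere. Under (2), it produces the displacement $-\eta\sqrt n\,\hat u_t$. On these rows, let $H$ be left multiplication by $\Lambda h/(4n)$. This uses trace at most $3\Lambda/4$.

Set $\ell_t=\eta a_t\sqrt{\Lambda/8}$, and let $x_t'$ be the corresponding part of the iterate. Lemma B.2 and the inequality $\|x\|_h\ge|\langle e_0+w,x\rangle|/\sqrt2$ give
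$$\|x_t'-x_r'\|_H\ge\sum_{i=r}^{t-1}\ell_i,\qquad \|x_{t+1}'-x_t'\|_H\le C\ell_t,\qquad \|g_t'\|_{H^{-1}}\le\frac6{\sqrt\rho}\min\{\ell_{t-1},\ell_t\}.\tag{5}$$
They also give, for an absolute $c_2>0$,
$$\frac1{16}\sum_{i=0}^{t-1}\ell_i^2\ge c_2\eta^2\Lambda s(t).\tag{6}$$

**Case I: $s=0$ or $d_{\mathcal H}\ge2n$.** In every block, select as many entries as possible in distinct rows and columns, avoiding the rows and the column of the climber. Give an entry of block $i$ the weight $n_i$, and let $d'$ be the total weight.

We claim that $d'\ge d_{\mathcal H}/2$. If the climber's block has $\min\{m,p\}\ge2$, it still offers $\min\{m-k-1,p-1\}\ge\min\{m,p\}/2$ entries. Otherwise it loses only the weight $n\le d_{\mathcal H}/2$.

Put
$$\gamma=c_0\min\{\sqrt{\Delta\Lambda},\ B(\xi)/2\}.$$
Let $\bar g$ equal $\sqrt{n_i}\,\gamma/d'$ on each selected entry of block $i$, and zero elsewhere. We prescribe $g_t=g_t'+\bar g$. By (1), $\|g_t\|_{\mathcal H,*}\ge\gamma$ at every iterate.

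On the selected rows let $H=\Lambda I/(4d')$, and on unused rows let $H=0$. Then $H\in\mathcal H$, $\operatorname{Tr}H\le\Lambda$ and $\|\bar g\|_{H^{-1}}^2=4\gamma^2/\Lambda$.

The two parts occupy disjoint rows and columns, so they evolve independently under (2). The slope contributes $-\delta_t$ to $\langle g_t,x_{t+1}-x_t\rangle$, where
$$\delta_t=\frac{\eta\gamma^2}{\sqrt{d'^2\epsilon+\gamma^2\nu_{t+t_0}}},\qquad \nu_i=\sum_{r=0}^i\beta^r\ge\frac12\min\{i+1,N\}.\tag{7}$$

Only the climber contributes to $g_{t+1}-g_t$. For large $\rho_\star$, the hypotheses of Lemma B.1 therefore follow from (5). By induction, (2) run on the resulting loss sees exactly the prescribed gradients. It remains to check the initial gap.

By (5), the climber contributes at least $-\ell_i^2/32$ to $\langle g_i,x_{i+1}-x_i\rangle$. Also, $\frac12\|g_t'\|_{H^{-1}}^2$ is at most $\Delta/8$ at the first iterate and at most $\ell_{t-1}^2/32$ afterwards. Hence
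$$f_t-\tfrac12\|g_t\|_{H^{-1}}^2\ge\sum_{-t_0\le i<t}\Big(\frac{\ell_i^2}{16}-\delta_i\Big)-\frac{2\gamma^2}\Lambda-\frac\Delta8.\tag{8}$$

For $i<0$, Lemma B.2(a) and (4) give $a_i\ge\gamma/(2n\sqrt\epsilon)$. Since $d'\ge n$,
$$\frac{\ell_i^2}{16}\ge\frac\rho{512}\cdot\frac{\eta\gamma^2}{n\sqrt\epsilon}\ge\delta_i.$$

For the remaining terms, put $E(t)=\Delta+\eta^2\Lambda s(t)$. Concavity gives $E(t)\ge\eta\xi t/T$ on $[0,T]$. We claim that
$$\sum_{i=0}^{t-1}\delta_i\le9c_0E(t)\qquad(0\le t\le T).\tag{9}$$
If $\gamma^2\le c_0^2d_{\mathcal H}\sqrt\epsilon\,\xi/T$, then (7) gives $\delta_i\le2c_0^2\eta\xi/T$, which suffices. Otherwise $\gamma\le c_0\sqrt N\xi/T$, and (7) bounds the sum by $3\eta\gamma(\sqrt t+t/\sqrt N)$. Here $\eta\gamma t/\sqrt N\le c_0E(t)$. For the term in $\sqrt t$, there are three possibilities.

- If $t\ge N$, then $\sqrt t\le t/\sqrt N$.
- If $s(t)=t$, then $\eta\gamma\sqrt t\le c_0\sqrt{\Delta\cdot\eta^2\Lambda t}\le c_0E(t)$.
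- If $t<N$ and $s(t)<t$, the definition of $s$ gives $s(N)\le2s(t)$. Hence $\eta\gamma\sqrt t\le c_0\eta\xi N/T\le c_0E(N)\le2c_0E(t)$.

This proves (9). For small $c_0$, inequalities (6), (8) and (9) give $\inf f\ge-\Delta$, while $f=0$ at the first iterate. In this case the lower bound holds for the smallest gradient norm.

**Case II: $s\ne0$ and $d_{\mathcal H}<2n$.** Write $S=s(T)$, so that $T/N\le S\le T$. Since $d_{\mathcal H}\sqrt\epsilon\le\eta\Lambda$,
$$B(\xi)\le B(\Delta/\eta)+2\eta\Lambda S\sqrt N/T.$$
Case I with $s=0$ handles the first term. It remains to prove $\mathrm{Rate}\ge c\min\{\sqrt{\Delta\Lambda},\gamma\}$, where now
$$\gamma=c_0\,\eta\Lambda S\sqrt N/T.$$

If $T=1$, apply Lemma B.1 to the single gradient given by $y=\sqrt{\Delta\Lambda}\,e_0/(4n)$. If $t_0\ge T/4$, use the climber alone. It is realizable by (5) and (8), with the slope terms omitted, and (4) gives the claim.

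Otherwise, follow the climber up to time $t_1-1$, where $t_1=\lceil T/4\rceil$. For the remaining $J\ge T/4$ iterates, prescribe
$$y_{t_1-1+i}=\frac{i\gamma}{nT}\,e_0,\qquad i=1,\dots,J.$$
The average gradient norm over all $T$ iterates is then at least $\gamma/32$.

These new steps are parallel to $e_0$, so the first two inequalities in (5) still hold. They satisfy
$$a_t\ge\frac{|y_t|}{\sqrt{\rho\epsilon}+\sqrt N|y_t|}\ge\frac12\min\Big\{\frac{\sqrt\rho\,\gamma}{\eta\Lambda T},\ \frac1{\sqrt N}\Big\}.$$
Also $\gamma/(\eta\Lambda T)\le c_0/\sqrt N$, because $SN\le T^2$. Using Lemma B.2(c) for $t=t_1-1$, we find
$$\frac{2\gamma}{T\sqrt\Lambda}\le C(\rho^{-1/2}+c_0)\,\ell_t\qquad(t\ge t_1-1).$$
The left side is the $H^{-1}$-norm of each new gradient increment. At the transition we add $\|g_{t_1-1}'\|_{H^{-1}}$, which (5) controls. Thus Lemma B.1 applies.

At the $i$-th new step, the last $\lfloor i/2\rfloor+1$ gradients are each at least half the current one. The bound on $\nu$ in (7) gives $a_t\le4/\sqrt{\min\{i,N\}}$. The total descent during the new steps is therefore at most
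$$\eta\gamma\sum_{i\le T}\frac4{\sqrt{\min\{i,N\}}}\le\frac{12\eta\gamma T}{\sqrt N}=12c_0\eta^2\Lambda S.$$
Moreover, $\frac12\|g_t\|_{H^{-1}}^2\le2\gamma^2/\Lambda\le2c_0^2\eta^2\Lambda S$. By (6) and the concavity of $s$, the height gained before time $t_1$ is at least $c_2\eta^2\Lambda S/4$. For small $c_0$ this covers both amounts, so $\inf f\ge-\Delta$. ∎

## C Proof for the rotating preconditioner

**Proof of Lemma 3.3.** Put $\theta=1-\alpha$ and
$$A_i=\prod_{l\ne i}\frac{\lambda_i-\theta\lambda_l}{\lambda_i-\lambda_l},\qquad A_i'=\prod_{l\ne i}\frac{\theta\lambda_i-\lambda_l}{\theta(\lambda_i-\lambda_l)},\qquad b_i=\sqrt{\alpha\lambda_iA_i}.$$
All the factors are positive. Partial fractions give
$$G(x):=\prod_i\frac{x-\theta\lambda_i}{x-\lambda_i}=1+\sum_i\frac{b_i^2}{x-\lambda_i}.$$
Since $G(\theta\lambda_j)=0$, the vector $(D-\theta\lambda_jI)^{-1}b$ is an eigenvector of $D-bb^\top$ with eigenvalue $\theta\lambda_j$. Its squared norm is $-G'(\theta\lambda_j)=1/(\alpha\lambda_jA_j')$. Hence $D-bb^\top=\theta RDR^\top$ for the orthogonal matrix
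$$R_{ij}=\frac{\alpha\sqrt{A_iA_j'}}{q^{i-j}-\theta q^{j-i}}.$$
This matrix is continuous in $\alpha$ and tends to $I$ as $\alpha\to0$, so $\det R=1$. Since $k$ is odd, $R$ fixes a nonzero vector $v$. In particular, $(R-R^\top)v=0$.

*The rotation is nearly Toeplitz.* For $p\ge1$, put
$$\pi_p^+=1+\frac\alpha{q^{2p}-1},\qquad \pi_p^-=1-\frac{\alpha/\theta}{q^{2p}-1}.$$
The factors of $A_i$ are $\pi_{i-l}^+$ for $l<i$ and $\theta\pi_{l-i}^-$ for $l>i$. Those of $A_i'$ are $\pi_{i-l}^-$ and $\theta^{-1}\pi_{l-i}^+$, respectively.

Let $A=\prod_{p\ge1}\pi_p^+\pi_p^-=1+O(q^{-2})$ and $\sigma_i=q^{-2i}+q^{-2(k+1-i)}$. Then
$$A_i=\theta^{k-i}A\,(1+O(\sigma_i)),\qquad A_i'=\theta^{i-k}A\,(1+O(\sigma_i)).$$
As $\theta^k=1-O(1/q)$, this proves the estimate for $b_i$. It also gives, for $i\ne j$,
$$R_{ij}=r_{i-j}\big(1+O(\sigma_i+\sigma_j)\big),\qquad r_p=\frac{\alpha A\theta^{-p/2}}{q^p-\theta q^{-p}}.$$
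For $1\le|p|\le k$, we have $r_p=\operatorname{sign}(p)\,\alpha q^{-|p|}(1+O(1/q))$. Setting $\omega_p=r_p-r_{-p}$, we can write $(R-R^\top)_{ij}=\omega_{i-j}+\mathcal E_{ij}$, where
$$\omega_p=2\alpha q^{-p}\big(1+O(1/q)\big)\quad(1\le p\le k),\qquad \sum_{i,j}|\mathcal E_{ij}|=O(\alpha q^{-3}).$$

*The axis is spread over the odd coordinates.* Scale $v$ so that $\|v\|_\infty=1$ and some entry equals $1$. Extend it by zero to all integer indices. For $1\le i\le k$,
$$\sum_{p=1}^k\omega_p(v_{i-p}-v_{i+p})=-(\mathcal Ev)_i.\tag{10}$$
Let $W=\sum_{i=1}^k|v_{i+1}-v_{i-1}|$. The same sum over all integers is at most $W+2$. Telescoping in steps of two therefore gives $\sum_i|v_{i+p}-v_{i-p}|\le p(W+2)$.

Isolate the term $p=1$ in (10), take absolute values and sum over $i$:
$$W\le\frac1{\omega_1}\Big((W+2)\sum_{p=2}^kp\,\omega_p+\sum_{i,j}|\mathcal E_{ij}|\Big)\le O(1/q)(W+2).$$
For large $q$, this yields $W=O(1/q)$.

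Since $v_0=0$, every even entry is $O(1/q)$. The entry equal to $1$ thus has an odd index, and every odd entry is $1-O(1/q)$. Normalizing in the Euclidean norm gives $|v-v^\circ|=O(1/q)$. ∎

## D Proof for the corollaries

**Proof of Corollary 4.1.** Let $S^*=\max_js_{m_j,L_j}(T)$. Then $\Gamma=NS^*/T$ and $1\le\Gamma\le T$.

For the upper bound, take $\eta=\sqrt{\Delta/(\Lambda S^*)}$ and $\sqrt\epsilon=\eta\Lambda/d_{\mathcal H}$. Then $K_j\le L_j$ and $\xi_1\le2\sqrt{\Delta\Lambda S^*}$, so
$$B(\xi_1)\le2\sqrt{\Gamma\Delta\Lambda/T}+\sqrt{2\Delta\Lambda/T}.$$

For the lower bound, fix any $\eta,\epsilon$. Let block $j$ attain $S^*$, and put $r=d_{\mathcal H}/n_j\ge1$. Note that $\Gamma\le2L_j^2\le C\sqrt r$.

- If $\rho_j\le\rho_\star\sqrt r$, then $d_{\mathcal H}\sqrt\epsilon\,\xi_{\rho_\star}\ge r\Delta\Lambda/\rho_j\ge c\Gamma\Delta\Lambda$.
- Otherwise, $\rho_j>\rho_\star$ and $K_j\ge L_j/2$. Hence $\xi_{\rho_\star}\ge\Delta/\eta+\eta\Lambda S^*/4\ge\sqrt{\Delta\Lambda S^*}$.

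In both cases $B(\xi_{\rho_\star})\ge c\sqrt{\Gamma\Delta\Lambda/T}$. The cap in Theorem 3.1 does not reduce this bound, because $\Gamma\le T$. ∎

**Proof of Corollary 4.2.** For large $T$, we have $N=1/(1-\beta)$, $\eta=\eta_E\sqrt N$ and $\epsilon=N\epsilon_E$. The assumption on $\epsilon_E$ makes every $\rho_j$ exceed $\rho_\star$, so $\xi_1=\xi_{\rho_\star}$. Put $\kappa'=\max_j\min\{m_j,N,K_j\}\in[\kappa,2\kappa]$. Then
$$\lim_{T\to\infty}B(\xi_1)=\kappa'\eta_E\Lambda+\sqrt{d_{\mathcal H}\sqrt{\epsilon_E}\,\kappa'\eta_E\Lambda}\asymp\kappa\,\eta_E\Lambda.$$
Since $\sqrt{\Delta\Lambda}\ge\kappa\eta_E\Lambda$, Theorem 3.1 gives both bounds. ∎
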